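# An Additive Correction for Arbitrary Priors in Partial Linear Models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In the model $y_i=\xi_i'\beta+f(t_i)+\varepsilon_i$, a likelihood method that smooths $f$ optimally can be seriously biased for $\beta$. We show that any prior for $f$ can be corrected by adding one fixed, independent Gaussian process with a random variance. Suppose that the errors are normal with known variance, that $t$ has dimension $d$, and that the covariates equal a trend of Hölder smoothness above $d/2$ plus independent sub-Gaussian noise. The corrected posterior of $\beta$ is then asymptotically normal and efficient, for every design and every $f$ in the support of the prior. No smoothness or convergence rate is required of $f$. On a regular grid, under the usual prior mass and entropy conditions, the variance may be unknown, and the correction preserves the rate for $f$ down to $n^{-1/2}\log n$. For trends of smoothness below $d/2$, no prior that ignores the covariates can guarantee both a nearly minimax rate for $f$ and a root-$n$ rate for $\beta$. The main tool is an inequality for marginal likelihoods that holds for all data sets and for every likelihood of bounded curvature.

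*Keywords*: BERNSTEIN–VON MISES THEOREM; HARNACK INEQUALITY; NON-LINEAR SMOOTHERS; PARTIAL LINEAR MODELS; UNDERSMOOTHING

## 1. INTRODUCTION

Consider the partial linear model

$$y_i=\xi_i'\beta+f(t_i)+\varepsilon_i,\qquad \xi_i=g(t_i)+\eta_i\qquad(1\le i\le n),\tag{1.1}$$

where $\beta$ is a $p$ vector, $f$ is unknown and $g=(g_1,\dots,g_p)'$ is the trend in the covariates. The natural analysis places a penalty or prior on $f$ and fits $\beta$ and $f$ together. Green *et al.* (1985) proposed doing so with an arbitrary, possibly non-linear, smoother.

Rice (1986) found that, for splines, the bias in $\beta$ can then exceed the standard error unless $f$ is undersmoothed. Speckman (1988) found the same for kernels, and removed the difficulty by smoothing the covariates as well. Chen and Shiau (1991) and Dupont *et al.* (2022) give related remedies. Speckman also recorded a referee's suggestion that the trouble arises because the smoother is not a projection. This raises a general question. When can a single fit, whose prior makes no reference to the covariates, be right for both $f$ and $\beta$?

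In the Bayesian literature the question concerns the Bernstein–von Mises theorem. The main obstacle is to show that the marginal likelihood hardly changes when the prior is shifted by $n^{-1/2}g$. Castillo (2012), Bickel and Kleijn (2012) and Rosa (2026) obtain such theorems for particular priors, under smoothness or rate conditions on the truth. Duverger and Rousseau (2026) treat hierarchical priors for Hawkes processes by comparing the approximation error of the least favourable direction with that of the truth. Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) show that adaptive priors can fail, and Ritov *et al.* (2014) discuss the difficulty for priors not tailored to the parameter of interest. For arbitrary continuous $f$, Gilbert *et al.* (2024) prove consistency of the Gaussian process estimator of $\beta$.

The usual repairs build a model or estimate of $g$, or of its analogue, into the prior or the posterior (Yang *et al.*, 2015; Hahn *et al.*, 2018; Ray and van der Vaart, 2020; Yiu *et al.*, 2025). Closest in aim to the present work are the frequentist estimators with the plug-in property of Bickel and Ritov (2003), and the construction of Ray (2017). Ray modifies a spike-and-slab prior in white noise by always fitting a growing number of low frequencies.

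Here the starting prior is arbitrary. It may be built from trees, networks or sparse expansions. We add to it a Gaussian process that depends neither on that prior nor on $n$, the data or $g$. Section 2 shows that the marginal likelihood then becomes almost constant in all sufficiently regular directions, uniformly over data sets and starting priors. Section 3 applies the construction to model (1.1).

Section 4 treats normal errors and sub-Gaussian $\eta_i$. It gives efficiency for $\beta$ and, under standard entropy conditions and a condition on the design, preservation of the rate for $f$. With a Matérn process the requirement on $g$ is smoothness above $d/2$. Section 5 shows that below $d/2$ Rice's phenomenon affects every prior that ignores the covariates. Section 6 contains examples, including density estimation. Proofs are in Appendix A.

## 2. SMOOTHING WITH A RANDOM SCALE

Let $G$ be a non-zero centred Gaussian element of a separable Banach space $(\mathbb B,\|\cdot\|)$, with reproducing kernel Hilbert space $\mathbb H$. The added component is $\sqrt s\,G$, where $s$ is independent of $G$ and has a positive density $w$ on $(0,\infty)$. We require, for some $A>0$, that

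$$(1+s)^Aw(s)\ \text{is non-decreasing},\qquad w(s)/w(2s)\to0\ \text{ as }s\downarrow0.\tag{2.1}$$

Every inverse gamma density satisfies condition (2.1). So does

$$w(s)\propto\begin{cases}\exp(-\log^2s),&s\le1,\\ s^{-2},&s>1.\end{cases}\tag{2.2}$$

Put $\Phi(\tau)=-\log E\exp(-\tau\|G\|^2)$ and, for $h\in\mathbb H$,

$$\|h\|_*=\inf_{\tau\ge1}\big(\|h\|^2+\|h\|_{\mathbb H}^2/\tau\big)^{1/2}\{1+\Phi(\tau)\}^{1/2}.$$

Call $g\in\mathbb B$ *regular* if $g=\sum_lh_l$ with $h_l\in\mathbb H$ and $\sum_l\|h_l\|_*<\infty$. This is a chaining condition of the type introduced by Dudley (1967). All members of $\mathbb H$ are regular. Example 1 shows that, for a Matérn process of order above $d/2$, so is every function of Hölder smoothness above $d/2$.

Fix $\kappa\ge1$. Let $L:\mathbb B\to(0,\infty)$ be lower semicontinuous, and suppose that

$$r\mapsto\log L(a+rh)+\tfrac12\kappa n\|h\|^2r^2\quad\text{is convex for all }a,h\in\mathbb B.\tag{2.3}$$

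We think of $L$ as a likelihood with curvature at most $\kappa n$. By Hölder's inequality and Fatou's lemma, these properties pass to finite-valued mixtures. Any other parameter can therefore be integrated into $L$, *whatever its prior*. The marginal likelihood with the prior shifted by $a$ is

$$M(a)=\int_0^\infty E\,L(a+\sqrt s\,G)\,w(s)\,ds.$$

**Theorem 1.** *Let $w$ satisfy condition (2.1) and let $g$ be regular. There is a sequence $\omega_n\to0$, depending only on $g$, $\kappa$, $w$ and the law of $G$, such that*

$$\big|\log M(a+rn^{-1/2}g)-\log M(a)\big|\le\omega_n(1+|r|)\qquad(a\in\mathbb B,\ r\in\mathbb R)$$

*for every $L$ as above for which $M$ is finite.*

No true distribution appears in this statement. The reason it holds is that adding a further copy of $G$ to the prior only moves $s$ to the right, which costs little under condition (2.1). Thus $M$ is nearly superharmonic, a property used for other purposes by Stein (1981). Together with the curvature bound, this yields a Harnack inequality free of dimension, in the spirit of Wang (1997), and forces $M$ to be nearly flat.

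## 3. SMOOTHING IN PARTIAL LINEAR MODELS

Let $t_1,\dots,t_n$ be arbitrary fixed points of a compact set $D$, and let $\mathbb B=C(D)$ with the supremum norm. We identify a function with its vector of values at the design points. Write $|\cdot|$ for the Euclidean norm and $\|v\|_n=n^{-1/2}|v|$. The $n\times p$ matrices with rows $\xi_i'$, $g(t_i)'$ and $\eta_i'$ are $\mathbf X$, $\mathbf g$ and $\boldsymbol\eta$.

The *starting prior* $\Pi_0$ is any distribution for a vector $W\in\mathbb R^n$. It may depend on $n$ and the $t_i$, but not on $\mathbf X$ or $y$. The *corrected prior* is the law of

$$f=W+\sqrt s\,G.\tag{3.1}$$

Under the full prior $\Pi$, the quantities $W$, $s$, $G$, $\beta$ and the error standard deviation $\sigma$ are independent. The likelihood is normal.

To see the connection with projections, let $\sigma$ be known. Let $S(u)$ be the posterior mean of $f$ from data $u$ when $\beta=0$, which is in general a non-linear smoother. The stationary points of the marginal likelihood of $\beta$ solve

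$$\mathbf X'\{y-\mathbf X\beta-S(y-\mathbf X\beta)\}=0,$$

and these are the equations of Green *et al.* (1985).

For a regular function $g$, the map $r\mapsto\log M(rn^{-1/2}g)$ has derivative $n^{-1/2}g'\{u-S(u)\}/\sigma^2$ at zero. Its second derivative is at least $-\kappa\|g\|^2$. Theorem 1 with $r=\pm\omega_n^{1/2}$ therefore gives

$$\sup_{\Pi_0}\ \sup_{u\in\mathbb R^n}\ |g'\{u-S(u)\}|=o(n^{1/2}).$$

On the scale that matters for $\beta$, the corrected smoother leaves residuals orthogonal to $g$, as a projection on a space containing $g$ would.

## 4. ASYMPTOTIC BEHAVIOUR

The true values are $\beta_0$, $f_0$ and $\sigma_0$.

*Assumptions.*

(a) The $\varepsilon_i$ are independent $N(0,\sigma_0^2)$. The $\eta_i$ are independent of them, and are independent and identically distributed with mean zero and positive definite covariance $V$. For some $C$, $E\exp(a'\eta_i)\le\exp(C|a|^2)$ for all $a$.

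(b) The functions $g_1,\dots,g_p$ are regular, and $w$ satisfies condition (2.1).

(c) The prior of $\beta$ has a bounded density $\pi$, continuous and positive at $\beta_0$. Either $\sigma$ is known, or it has a continuous positive density on an interval $[\sigma_1,\sigma_2]\subset(0,\infty)$ containing $\sigma_0$.

(d) $\log\Pi(\|f-f_0\|_n\le u)=o(n)$ for every $u>0$.

Assumption (d) holds, for instance, if $f_0$ belongs to the uniform support of a fixed starting prior. The remaining assumptions are used only for rates and for unknown $\sigma$. They involve integers $\log n\le N_0\le N=o(n)$, and we put $\rho_n=(N/n)^{1/2}$.

(e) $\Pi_0(|W-f_0|^2\le N_0)\ge e^{-O(N_0)}$. For every $b>0$ there are sets $\mathcal F_n$ with $\Pi_0(\mathcal F_n^c)\le e^{-bN_0}$ which can be covered by $e^{O(N)}$ balls of $\|\cdot\|_n$-radius $O(\rho_n)$.

(f) $\Pi(s\le N_0/n)\ge e^{-O(N_0)}$. The eigenvalues $\mu_1\ge\dots\ge\mu_n$ of the covariance matrix of $(G(t_i))$ satisfy $\mu_N>0$ and $\sum_{j>N}\mu_j=O(N\mu_N)$.

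Assumption (e) is the standard condition for the *starting* prior to achieve the rate $\rho_n$ (Ghosal and van der Vaart, 2007). Assumption (f) concerns only the added component and the design. It holds for a Matérn process on a grid, with density (2.2), whenever $N_0\ge\log^2n$; see example 1.

**Theorem 2.** *Assume (a)–(c). Suppose either that $\sigma$ is known and (d) holds, or that (e) and (f) hold. Put $\Delta_n=n^{-1/2}\boldsymbol\eta'\varepsilon$. Then the total variation distance between the posterior distribution of $n^{1/2}(\beta-\beta_0)$ and*

$$N(V^{-1}\Delta_n,\ \sigma_0^2V^{-1})$$

*tends to zero in probability.*

**Theorem 3.** *Under assumptions (a)–(c), (e) and (f), for a sufficiently large $C$,*

$$\Pi\big(\|f-f_0\|_n+|\beta-\beta_0|+|\sigma-\sigma_0|>C\rho_n\mid y,\mathbf X\big)\to0$$

*in probability.*

*Remarks.* Since $\Delta_n$ converges in law to $N(0,\sigma_0^2V)$, the coordinatewise posterior median of $\beta$ is asymptotically normal with the efficient covariance $\sigma_0^2V^{-1}/n$. Equal-tailed credible intervals have their nominal coverage in the limit.

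For known $\sigma$, theorem 2 places no entropy, tail or shape condition on the starting prior, and the posterior of $f$ may converge arbitrarily slowly. In particular there is no requirement that a product of two rates be $o(n^{-1/2})$. Theorem 3 shows that this is not achieved by undersmoothing. Under assumption (f), any rate that assumption (e) certifies for the starting prior survives the correction.

## 5. WHEN UNDERSMOOTHING IS UNAVOIDABLE

The minimax rate for $f$ in the Hölder space $C^\alpha[0,1]^d$ is $n^{-\alpha/(2\alpha+d)}$. The next theorem concerns all priors for $f$, whether or not they have the form (3.1).

**Theorem 4.** *Let the $t_i$ form the regular grid in $[0,1]^d$, with $n$ a $d$th power. Let $p=1$, let $\sigma_0=1$ be known, and assume (a) and (c). Fix $\alpha>0$ and $0<\gamma<d/2$. There is a $c>0$ with the following property. For any sequence of priors for $f$ that are independent of $\beta$ and do not depend on $(\mathbf X,y)$, there are $f_0\in C^\alpha$ and $g\in C^\gamma$ such that, for every $K$,*

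$$\liminf_{n\to\infty}E\,\Pi\big(\|f-f_0\|_n\le n^{c-\alpha/(2\alpha+d)},\ |\beta-\beta_0|\le Kn^{-1/2}\mid y,\mathbf X\big)=0.$$

Theorems 2–4 and example 1 thus answer the question of Section 1 for Hölder classes on a grid. If $\gamma>d/2$, nearly minimax smoothing and efficient inference on $\beta$ are compatible, and one correction delivers both for every starting prior satisfying (e) at such a rate. If $\gamma<d/2$, no prior that ignores the covariates delivers both. The threshold does not depend on $\alpha$. We do not settle the case $\gamma=d/2$.

Theorem 4 is related in spirit to the bias–variance bounds of Derumigny and Schmidt-Hieber (2023).

## 6. EXAMPLES

*Example 1.* Let $G$ be a Matérn process of order $\nu>d/2$ on $D=[0,1]^d$. Its support is $C(D)$, and $\mathbb H$ is the Sobolev space of order $\nu+d/2$. Lemmas 3 and 4 of van der Vaart and van Zanten (2011) give, for small $u$,

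$$-\log P(\|G\|\le u)\le Cu^{-d/\nu},\qquad\inf_{\|h-g\|\le u}\|h\|_{\mathbb H}^2\le Cu^{-(2\nu+d-2\gamma')/\gamma'}.$$

The second bound holds if $g$ has Hölder and Sobolev smoothness $\gamma'\le\nu$. For $g\in C^\gamma$ with $\gamma>d/2$, it applies with any $\gamma'\in(d/2,\min(\gamma,\nu))$.

The first bound gives $\Phi(\tau)\le C\tau^{d/(2\nu+d)}$. The second gives $k_l\in\mathbb H$ with

$$\|g-k_l\|^2+2^{-l}\|k_l\|_{\mathbb H}^2\le C2^{-2l\gamma'/(2\nu+d)}.$$

Hence $\|k_l-k_{l-1}\|_*\le C2^{-l(\gamma'-d/2)/(2\nu+d)}$, and $g$ is regular. The eigenvalue condition in (f) is verified for the grid at the end of Appendix A.

Taking $W=0$ and an inverse gamma $w$ shows that, with known $\sigma$, ordinary hierarchical Matérn regression needs no correction. It is efficient for every continuous $f_0$ and every design.

For a non-Gaussian starting prior, take the squared exponential process with random bandwidth. By theorem 3.1 of van der Vaart and van Zanten (2009), it satisfies (e) for every $f_0\in C^\alpha$ and every $\alpha>0$, with $\rho_n$ within a logarithmic factor of the minimax rate. On the grid, adding a Matérn component with density (2.2) gives one fixed prior that adapts to all $\alpha$ and is efficient for $\beta$ whenever $\gamma>d/2$.

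*Example 2.* Let $t$ have $k$ coordinates, and use $f=W+\sum_{j=1}^k\sqrt{s_j}\,G_j$, with an independent Matérn process of order above $1/2$ in each coordinate. Suppose that each component of $g$ is a sum of univariate functions of Hölder smoothness above $1/2$. Theorem 1 applies to each summand in turn, with the other processes integrated into $L$. The proof of theorem 2 for known $\sigma$ is then unchanged. The fit does not depend on any ordering of the smooth terms.

*Example 3.* Theorem 1 is not confined to regression. Let $x_1,\dots,x_n\in D$ be modelled as a sample from the law $P_f$ with density proportional to $e^f$ with respect to a finite measure. Give $f$ the prior (3.1), where $W$ is now any random measurable function with $e^W$ integrable. Write $P_n$ for the empirical distribution.

**Theorem 5.** *Suppose that $G$ has support $C(D)$, that $w$ satisfies condition (2.1) and that $g$ is regular. Then the bounded Lipschitz distance between the posterior distribution of $n^{1/2}(P_fg-P_ng)$ and $N(0,\mathrm{var}_{P_n}g)$ tends to zero. The convergence is uniform over all starting priors and all data sets for which the posterior is proper.*

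For these functionals the correction therefore rules out the failure of adaptive priors mentioned in Section 1, with no condition on the true density.

## APPENDIX A: PROOFS OF THEOREMS

The positive constants $c$ and $C$ may change from line to line.

We use two standard facts. First, $G$ lies in the closure of $\mathbb H$ almost surely. Second, the Cameron–Martin formula states that

$$EF(G+h)=E\{F(G)\exp(Z_h-\|h\|_{\mathbb H}^2/2)\}\qquad(h\in\mathbb H),$$

where $Z_h$ is linear in $h$, and $(G,Z_h)$ has the same law as $(-G,-Z_h)$. The following lemma adapts the familiar symmetrization for shifted Gaussian balls (see Kuelbs *et al.*, 1994).

**Lemma 1.** *Let $F:\mathbb B\to(0,\infty]$ and $q:\mathbb B\to[0,\infty)$ be measurable, with $F(a+v)F(a-v)\ge F(a)^2e^{-q(v)}$ for all $a$ and $v$. Then, for $h\in\mathbb H$ and $b>0$,*

$$EF(a+\sqrt b\,G)\ge F(a+h)\exp\{-\|h\|_{\mathbb H}^2/(2b)\}\,E\exp\{-q(\sqrt b\,G)/2\}.$$

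*Proof.* The left-hand side equals

$$\exp\{-\|h\|_{\mathbb H}^2/(2b)\}\,E\{F(a+h+\sqrt b\,G)\exp(-Z_h/\sqrt b)\}.$$

Average this expression with the one in which $(G,Z_h)$ has the opposite sign, and bound the arithmetic mean below by the geometric mean. ∎

*Proof of theorem 1.* Put $m_s(a)=EL(a+\sqrt s\,G)$, so that $Em_s(a+\sqrt b\,G)=m_{s+b}(a)$. Condition (2.1) gives

$$w(s)\le(1+b)^Aw(s+b)\qquad(s>0,\ b\ge0).\tag{A.1}$$

*Step 1: small scales are negligible.* For $\lambda\ge1$ write $M=M^-+M^+$, splitting the integral at $s=\lambda/n$. By condition (2.3) and the Cauchy–Schwarz inequality, lemma 1 applies to $m_s$ with $q(v)=\kappa n\|v\|^2$. With $h=0$ it gives

$$m_s(a)\le e^{\Phi(\kappa\lambda/2)}m_{s+\lambda/n}(a).$$

For $s\le\lambda/n$, inequality (A.1) gives $w(2s)\le(1+\lambda/n)^Aw(s+\lambda/n)$. Hence

$$\frac{M^-(a)}{M^+(a)}\le e^{\Phi(\kappa\lambda/2)}(1+\lambda/n)^A\sup_{s\le\lambda/n}\frac{w(s)}{w(2s)}.$$

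The right-hand side tends to zero for fixed $\lambda$, and so also for some sequence $\lambda=\lambda_n\to\infty$ that does not depend on $L$. Fix this sequence. It now suffices to prove the theorem for $M^+$.

*Step 2: improved curvature.* For $v\in\mathbb B$ and $h\in\mathbb H$,

$$m_s(a+rv)=E\big[L\{a+r(v-h)+\sqrt s\,G\}\exp\{rZ_h/\sqrt s-r^2\|h\|_{\mathbb H}^2/(2s)\}\big].$$

Suppose $s\ge\lambda_n/n$. The integrand becomes log-convex in $r$ when multiplied by

$$\exp\{\tfrac12\kappa nr^2(\|v-h\|^2+\|h\|_{\mathbb H}^2/\lambda_n)\}.$$

Integrate over $G$ and $s$, and take the infimum over $h$. It follows that

$$r\mapsto\log M^+(a+rv)+\tfrac12\kappa nK_n(v)^2r^2\quad\text{is convex},\tag{A.2}$$

where $K_n(v)^2=\inf_{h\in\mathbb H}(\|v-h\|^2+\|h\|_{\mathbb H}^2/\lambda_n)$. The seminorm $K_n$ is at most $\|\cdot\|$, and $K_n(G)\to0$ almost surely.

*Step 3: a Harnack inequality.* By inequality (A.1),

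$$EM^+(a+\sqrt b\,G)=\int_{\lambda_n/n}^\infty m_{s+b}(a)w(s)\,ds\le(1+b)^AM^+(a).$$

Apply lemma 1 to $M^+$, with $q=\kappa nK_n^2$ and $b=\tau/n$. For all $a\in\mathbb B$, $h\in\mathbb H$ and $\tau\ge1$, we obtain

$$\log M^+(a+n^{-1/2}h)-\log M^+(a)\le\frac{\|h\|_{\mathbb H}^2}{2\tau}+\Lambda_n(\tau),\tag{A.3}$$

where

$$\Lambda_n(\tau)=A\log(1+\tau/n)-\log E\exp\{-\kappa\tau K_n(G)^2/2\}.$$

For fixed $\tau$, $\Lambda_n(\tau)\to0$ by dominated convergence.

We also need a bound that is uniform in $n$. The function $\Phi$ is increasing and concave with $\Phi(0)=0$, so $\Phi(\kappa\tau/2)\le\kappa\Phi(\tau)$. Bounding $\|G\|$ below by a non-degenerate linear functional gives $\Phi(\tau)\ge\frac12\log(1+c\tau)$. Therefore $\Lambda_n(\tau)\le C\{1+\Phi(\tau)\}$ for all $n$ and $\tau$.

*Step 4: a Lipschitz bound.* Put $\phi(r)=\log M^+(a+rn^{-1/2}h)$ for $h\in\mathbb H$. By property (A.2), $\phi$ is locally Lipschitz. At any point of differentiability, (A.2) and (A.3) give

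$$\phi'(r)u-\tfrac12\kappa\|h\|^2u^2\le\phi(r+u)-\phi(r)\le\frac{u^2\|h\|_{\mathbb H}^2}{2\tau}+\Lambda_n(\tau)$$

for all real $u$. Optimizing over $u$ and $\tau$ shows that $\phi$ has Lipschitz constant at most

$$c_n(h)=\inf_{\tau\ge1}\big\{2\Lambda_n(\tau)(\kappa\|h\|^2+\|h\|_{\mathbb H}^2/\tau)\big\}^{1/2}.$$

This constant does not depend on $a$ or $L$. By step 3, $c_n(h)\to0$ and $c_n(h)\le C\|h\|_*$.

*Step 5: chaining.* Write $g=\sum h_l$ as in the definition of regularity, and apply step 4 to one term at a time. By Fatou's lemma $M^+$ is lower semicontinuous, so we may pass to the limit and obtain

$$\log M^+(a+rn^{-1/2}g)-\log M^+(a)\le|r|\sum_lc_n(h_l).$$

Replacing $(a,r)$ by $(a+rn^{-1/2}g,-r)$ gives the reverse inequality. Finally, $\sum_lc_n(h_l)\to0$ by dominated convergence. ∎

For the regression proofs put

$$z=f_0+\varepsilon,\qquad\delta=\beta-\beta_0,\qquad v=f+\mathbf g\delta-f_0,\qquad V_n=\boldsymbol\eta'\boldsymbol\eta/n.$$

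The residual $y-\mathbf X\beta-f$ equals $\varepsilon-v-\boldsymbol\eta\delta$, and $v$ does not involve $\boldsymbol\eta$. The likelihood ratio $R$ against the truth satisfies

$$\log R=\ell_n(\sigma)+\sigma^{-2}\{\varepsilon'(v+\boldsymbol\eta\delta)-\tfrac12|v+\boldsymbol\eta\delta|^2\},\tag{A.4}$$

where $\ell_n(\sigma)=n\log(\sigma_0/\sigma)+\frac12|\varepsilon|^2(\sigma_0^{-2}-\sigma^{-2})$. The next two proofs remain valid when $\beta_0$ is known, on setting $\delta=0$ throughout.

**Lemma 2.** *If $\sigma$ is known and (a)–(d) hold, then the posterior probability that $\|v\|_n+|\delta|>u$ tends to zero in probability, for every $u>0$.*

*Proof.* Let $0<u_0<1$. With probability tending to one, $\log R\ge-Cu_0n$ throughout the set $\{\|f-f_0\|_n\le u_0,\ |\delta|\le u_0\}$. Since $u_0$ is arbitrary, assumptions (c) and (d) imply that $\int R\,d\Pi\ge e^{-o(n)}$ with probability tending to one.

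For small $a>0$, the event $\mathcal E=\{|\varepsilon|^2\le(1+a)n\sigma_0^2\}$ has probability tending to one. A change of measure gives

$$E(1_{\mathcal E}R)=P\{|v+e|^2\le(1+a)n\sigma_0^2\},\qquad e=\varepsilon+\boldsymbol\eta\delta.$$

The entries of $e$ are independent, with variance $\varsigma^2=\sigma_0^2+\delta'V\delta$ and sub-Gaussian constant $O(\varsigma)$. Outside an event of probability $2e^{-ca^2n}$, we therefore have both

$$|e|^2\ge(1-a)n\varsigma^2\qquad\text{and}\qquad2v'e\ge-an(\varsigma^2+\|v\|_n^2).$$

These inequalities imply that $|v+e|^2\ge(1-2a)n(\sigma_0^2+\delta'V\delta+\|v\|_n^2)$. If $a$ is small enough in terms of $u$, it follows that $E(1_{\mathcal E}R)\le2e^{-ca^2n}$ uniformly over $\|v\|_n+|\delta|>u$. Fubini's theorem and Markov's inequality complete the proof. ∎

*Proof of theorem 3.* With probability tending to one, $\big||\varepsilon|^2-n\sigma_0^2\big|\le(nN_0)^{1/2}$. On this event, uniformly in $\sigma$,

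$$-Cn(\sigma-\sigma_0)^2-CN_0\le\ell_n(\sigma)\le-cn(\sigma-\sigma_0)^2+CN_0.$$

Consider the set on which $\|G\|\le1$ and each of $|W-f_0|^2$, $ns$, $n|\delta|^2$ and $n(\sigma-\sigma_0)^2$ is at most $N_0$. Its prior probability is at least $e^{-CN_0}$. Apply Jensen's inequality on this set. The average over it of the term linear in $\varepsilon$ in equation (A.4) is $O_p(N_0^{1/2})$. Hence $\int R\,d\Pi\ge e^{-C_1N_0}$ with probability tending to one.

A parameter set $\mathcal S$ therefore has vanishing posterior probability if

$$\int_{\mathcal S}E(1_{\mathcal E}R)\,d\Pi=O(e^{-(C_1+1)N_0})$$

for some event $\mathcal E$ of probability tending to one. We remove three sets in turn. Let $\mathbf P$ be the projection on the first $N$ eigenvectors in assumption (f).

First take $\mathcal S=\{s>K/\mu_N\}$ and $\mathcal E=\{|\mathbf P\varepsilon|^2\le2\sigma_0^2N\}$. Generate data from the model, with $G$ integrated out and with $\boldsymbol\eta$ and the other parameters fixed. Then $\mathbf P(y-\mathbf X\beta_0-f_0)$ is normal in $N$ dimensions, with covariance at least $KI$. Multiplying its maximal density by the volume of the ball bounds the integral by $(2e\sigma_0^2/K)^{N/2}$. This suffices for large $K$.

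Second, for $s\le K/\mu_N$,

$$E\exp\{|(I-\mathbf P)\sqrt s\,G|^2/(4K)\}\le\exp\Big(\sum_{j>N}\mu_j/(2\mu_N)\Big)\le e^{CN}.$$

By Markov's inequality and assumption (e), we may remove the parameters with $|(I-\mathbf P)\sqrt s\,G|^2>bN$ or $W\notin\mathcal F_n$, for a large $b$. Their prior probability is already small enough.

For all remaining parameters, $v=v_1+v_2$ with $|v_2|^2\le CN$, where $v_1$ belongs to one of $e^{CN}$ fixed subspaces. Each subspace is spanned by the range of $\mathbf P$, the columns of $\mathbf g$, and the difference between a centre of the cover and $f_0$. Its dimension is at most $N+p+1$.

Take nets of the unit spheres of these subspaces and use a union bound. With probability tending to one, the projections of $\varepsilon$ and of each column of $\boldsymbol\eta$ on every subspace have squared length at most $CN$. Also $|\boldsymbol\eta'\varepsilon|\le(nN)^{1/2}$ and $V_n\ge V/2$. Because $N=o(n)$, on this event

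$$|v_1+\boldsymbol\eta\delta|^2\ge c(|v_1|^2+n|\delta|^2),\qquad\varepsilon'(v_1+\boldsymbol\eta\delta)\le CN^{1/2}(|v_1|+n^{1/2}|\delta|).$$

Equation (A.4) then gives

$$\log R\le-c\{|v|^2+n|\delta|^2+n(\sigma-\sigma_0)^2\}+CN+\sigma^{-2}\varepsilon'v_2.$$

Since $E\exp(\sigma^{-2}\varepsilon'v_2)\le e^{CN}$, we may finally remove the set on which the expression in braces exceeds a large multiple of $N$. The theorem follows because $f-f_0=v-\mathbf g\delta$. ∎

*Proof of theorem 2.* Put $\theta=n^{1/2}\delta$. Apply theorem 1 to the bounded continuous function

$$L(a)=\iint\sigma^{-n}\exp\{-|z-W-a|^2/(2\sigma^2)\}\,d\Pi_0(W)\,d\Pi(\sigma).$$

It satisfies condition (2.3) with $\kappa=\max(1,\sigma_1^{-2})$, where $\sigma_1=\sigma_0$ if $\sigma$ is known. Shifting along $g_1,\dots,g_p$ in turn gives, for all $\theta$ and $z$,

$$\big|\log\{M(n^{-1/2}\theta'g)/M(0)\}\big|\le o(1)(1+|\theta|),\tag{A.5}$$

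where the $o(1)$ term is non-random.

Let $Q_\theta$ be the posterior of $(f,\sigma)$ in the model with no linear term, given the data $z-\mathbf g\delta$. It does not depend on $\boldsymbol\eta$. Choose $u_n\to0$ sufficiently slowly, with $n^{1/2}u_n\to\infty$, and put

$$\mathcal A_n=\{\|v\|_n\le u_n,\ |\sigma-\sigma_0|\le u_n\}.$$

By lemma 2 or theorem 3, the set $\mathcal A_n\cap\{|\delta|\le u_n\}$ has posterior probability tending to one. For fixed $\theta$ we have $|\mathbf g\delta|=O(1)$, so the laws of $z-\mathbf g\delta$ and $z$ are contiguous. The same two results with $\beta_0$ known therefore give $Q_\theta(\mathcal A_n)\to1$ in probability.

Restricted to $\mathcal A_n\cap\{|\delta|\le u_n\}$, the posterior density of $\theta$ is proportional to

$$r_n(\theta)=1_{\{|\delta|\le u_n\}}\,\pi(\beta_0+\delta)\,\frac{M(n^{-1/2}\theta'g)}{M(0)}\int_{\mathcal A_n}\exp\Big\{\frac{\theta'\Delta_n-\frac12\theta'V_n\theta}{\sigma^2}-Y\Big\}\,dQ_\theta,$$

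where $Y=n^{-1/2}\sigma^{-2}\theta'\boldsymbol\eta'v$. Let $\tilde r_n$ be the same expression with $Y$ deleted.

Work on the event $\mathcal E_n=\{|\Delta_n|\le K,\ |V_n-V|\le u_n\}$, whose probability is close to one for large $K$ and $n$. By inequality (A.5), the factors other than $e^{-Y}$ are together at most $C\exp(C|\theta|-c|\theta|^2)$ on this event. Expectation over $\boldsymbol\eta$ alone gives $Ee^{-Y}\ge1$. Hence, on $\mathcal A_n$,

$$E|e^{-Y}-1|\le(Ee^{-2Y}-1)^{1/2}\le\{\exp(Cu_n^2|\theta|^2)-1\}^{1/2}.$$

Since $Q_\theta$ is free of $\boldsymbol\eta$, Fubini's theorem and dominated convergence yield

$$E\Big(1_{\mathcal E_n}\int|r_n-\tilde r_n|\,d\theta\Big)\to0.$$

Now put $r_n^0(\theta)=\pi(\beta_0)\exp\{(\theta'\Delta_n-\frac12\theta'V\theta)/\sigma_0^2\}$. For each $\theta$, inequality (A.5) and $Q_\theta(\mathcal A_n)\to1$ show that $1_{\mathcal E_n}|\tilde r_n(\theta)-r_n^0(\theta)|\to0$ in probability. The same integrable bound applies. Thus $\int|r_n-r_n^0|\,d\theta\to0$ in probability. As $\int r_n^0\,d\theta$ is bounded away from zero, normalization proves the theorem. ∎

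*Proof of theorem 4.* Since $\gamma<d/2$, we can choose $\alpha'>\alpha$, $\gamma'>\gamma$ and $\chi>1/(2\alpha+d)$ with $(\alpha'+\gamma')\chi<1/2$ and $d\chi<1$. Take the exponent $c$ of the theorem so small that $\rho=n^{c-\alpha/(2\alpha+d)}$ satisfies $n\rho^2=o(n^{d\chi})$.

Let $\psi\ne0$ be smooth and supported in $(0,1)^d$. Put $\psi_{lk}(t)=\psi(2^lt-k)$ for $k\in\{0,\dots,2^l-1\}^d$. With independent random signs $\zeta_{lk}$ and independent uniform variables $\vartheta_l$ on $[0,1]$, define

$$U_l=\sum_k\zeta_{lk}\psi_{lk},\qquad f_0=\sum_{l\ge1}2^{-l\alpha'}U_l,\qquad g=\sum_{l\ge1}\vartheta_l2^{-l\gamma'}U_l.$$

These series converge in $C^\alpha$ and $C^\gamma$ respectively.

Let $Q$ be the posterior of $f$ given $z$ when $\beta_0$ is known, and put $T(f)=n^{-1/2}\mathbf X'(z-f)$. We first show that, for every $K'$,

$$E\,Q(\|f-f_0\|_n\le\rho,\ |T|\le K')\to0,\tag{A.6}$$

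where the expectation includes the random choice of $f_0$ and $g$.

Choose $l$ with $2^l\asymp n^\chi$. Put $J=2^{ld}$, $a=2^{-l\alpha'}$, $b=2^{-l\gamma'}$ and $f_*=f_0-aU_l$. Then

$$a=O(\rho),\qquad n\rho^2=o(J),\qquad abn^{1/2}\to\infty,\qquad|\psi_{lk}|^2\asymp n/J.$$

Condition on the signs at all other levels, and draw $f$ from $Q$. This draw depends on the level-$l$ signs only through $z$. Given $z$ and $f$, those signs are therefore independent, with means $m_k=\tanh\{a\psi_{lk}'(z-f_*)\}$. Moreover $Em_k^2\le Ca^2n/J$.

Let $e=f-f_*$ if $\|f-f_*\|_n\le C\rho$, and let $e=0$ otherwise. Separating the conditional mean and variance, and using the disjoint supports,

$$E(U_l'e)^2\le Cn\rho^2\Big(E\sum_km_k^2|\psi_{lk}|^2+\frac nJ\Big)\le C(an)^2\,\frac{n\rho^2}J\Big(1+\frac1{a^2n}\Big)=o(a^2n^2).$$

On the event $\|f-f_0\|_n\le\rho$ we have $e=f-f_*$, and hence

$$U_l'(z-f)=U_l'\varepsilon+a|U_l|^2-U_l'e=a|U_l|^2+o_p(an),\qquad|U_l|^2\asymp n.$$

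Now $\vartheta_l$ is independent of all the other variables. The statistic $T$ is affine in $\vartheta_l$, with slope $n^{-1/2}bU_l'(z-f)$, which is of order $abn^{1/2}\to\infty$ on this event. This proves (A.6).

By a diagonal argument, there are a fixed pair $(f_0,g)$ and a subsequence along which (A.6) holds for every integer $K'$. Fix them.

With respect to $d\theta\,dQ(f)$, the full posterior has density proportional to

$$\pi(\beta_0+n^{-1/2}\theta)\exp\{\theta T-\tfrac12\theta^2|\mathbf X|^2/n\}.$$

With probability tending to one, $|\mathbf X|^2/n$ is bounded by a constant. The normalizing constant is then bounded below, as is seen by integrating over $|\theta|\le1$ and using $\cosh(\theta T)\ge1$. So the part of the event in the theorem on which $|T|\le K'$ has posterior probability at most

$$Ce^{KK'}Q(\|f-f_0\|_n\le\rho,\ |T|\le K').$$

On the set $\{|\theta|\le K,\ |T|>K'\}$, the measure-preserving shift $\theta\mapsto\theta+\operatorname{sign}T$ multiplies the density by at least $e^{K'}/C$. This set therefore has posterior probability at most $Ce^{-K'}$, where $C$ does not depend on $K'$. Let $n\to\infty$ along the subsequence, and then let $K'\to\infty$. ∎

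*Proof of theorem 5.* We use the Laplace transform method of Rivoirard and Rousseau (2012). Take any sequence of data sets and starting priors. Let $L(a)$ be the likelihood of $W+a$, integrated over $W$.

The log-likelihood has second derivative $-n\,\mathrm{var}_{P_f}h\ge-n\|h\|^2$ in direction $h$, so condition (2.3) holds with $\kappa=1$. A shift by $a$ changes the log-likelihood by at most $2n\|a\|$. Thus $L$ is finite and continuous, and $M$ is finite.

Put $Z(h)=n^{1/2}(P_fh-P_nh)$, and write $E_\Pi$ for posterior expectation. For regular $h$ and fixed $r$, theorem 1 and a cumulant expansion give

$$1+o(1)=\frac{M(-rn^{-1/2}h)}{M(0)}=E_\Pi\exp\{rZ(h)-\tfrac12r^2\,\mathrm{var}_{P_f}h+O(n^{-1/2})\},\tag{A.7}$$

where the remainder is uniform in $f$. Hence $E_\Pi e^{rZ(h)}$ is bounded for each $r$.

It follows that $P_fh-P_nh\to0$ in posterior probability for $h\in\mathbb H$. Since $\mathbb H$ is dense, the same holds for all continuous $h$, including $g$ and $g^2$. Thus $\mathrm{var}_{P_f}g-\mathrm{var}_{P_n}g\to0$ in posterior probability. Equation (A.7) and the Cauchy–Schwarz inequality now give

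$$E_\Pi e^{rZ(g)}-\exp(\tfrac12r^2\,\mathrm{var}_{P_n}g)\to0.$$

Weak convergence follows along every subsequence on which $\mathrm{var}_{P_n}g$ converges, which proves the theorem. ∎

*Verification of assumption (f) in example 1.* Density (2.2) gives $\Pi(s\le1/n)\ge\exp(-C\log^2n)$.

For the eigenvalues, take $N$ translates of a smooth bump with disjoint supports and width of order $N^{-1/d}$. Since $N=o(n)$, their linear combinations satisfy

$$|h|^2\ge cnN^{-(2\nu+d)/d}\|h\|_{\mathbb H}^2$$

on the grid. The minimax characterization of eigenvalues gives $\mu_N\ge cnN^{-(2\nu+d)/d}$.

Next, let $\mathcal I$ be piecewise polynomial interpolation of fixed, sufficiently high degree, on a regular mesh with at most $N$ nodes. The standard Sobolev interpolation bound gives

$$E\{G(t)-\mathcal IG(t)\}^2=\sup_{\|h\|_{\mathbb H}\le1}\{h(t)-\mathcal Ih(t)\}^2\le CN^{-2\nu/d}.$$

Since $\mathcal I$ has rank at most $N$, we obtain $\sum_{j>N}\mu_j\le CnN^{-2\nu/d}=O(N\mu_N)$. ∎
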